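# Logarithmic a priori error estimates for gradient constrained optimal control with local controls on generic nonconvex polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic optimal control of the Poisson equation on a Lipschitz polyhedron in $\mathbb R^3$ with a reentrant edge. The gradient of the state is bounded pointwise, and the control acts in a smooth interior subdomain with connected complement.

We show that for almost every such polyhedron, linear finite elements on quasi-uniform meshes converge at a logarithmic rate, and in general no faster than logarithmically. For desired states in the unit ball of $L^2$, the worst case error of the optimal value lies between $|\log h|^{-2-\varepsilon}$ and $|\log h|^{-1+\varepsilon}$. That of the control lies between $|\log h|^{-1-\varepsilon}$ and $|\log h|^{-1/2+\varepsilon}$. The same bounds hold for the Moreau-Yosida regularization.

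The main tool is a stability estimate for the recovery of a harmonic function from its singularity along a single edge. It rests on lower bounds for the spectral gaps and corner coefficients of almost every Lipschitz polyhedral cone, which we prove by potential theory.

**Mathematics Subject Classification (2020).** 49M25, 65N15, 65N30, 35B60, 35P15.

**Keywords.** a priori error estimates, pointwise gradient state constraints, nonconvex polyhedra, edge singularities, conditional stability.

## 1. Introduction

Pointwise bounds on the gradient of the state model restrictions on stresses or heat fluxes. Existence and optimality conditions on smooth domains go back to Casas and Fernández [6]. Finite element error estimates on smooth or convex domains were obtained in [7, 12, 17], see also [5] for one space dimension. The Moreau-Yosida regularization was analyzed in [14].

On a nonconvex domain the constraint contains a hidden equation, because the coefficients of the singular functions have to vanish. Wollner [21] showed that the problem is still well posed. In [22] he proved that on a nonconvex polygon the standard discretization, which ignores the hidden equation, converges with a positive power of $h$. There the control acts everywhere, and each reentrant corner contributes one scalar equation. In the plane these finitely many equations can also be satisfied by controls with small support [16]. We know of no published error estimate for nonconvex polyhedra.

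In this article the domain is three dimensional, and the control acts in a smooth interior subdomain with connected complement. A reentrant edge now carries a whole function of singular coefficients, and algebraic convergence is lost. For almost every Lipschitz polyhedron with a reentrant edge, in the sense of Corollary 3.1, we prove
$$
\begin{aligned}
c\,|\log h|^{-2-\varepsilon}&\le \sup_{\|u^d\|\le1}|\bar J-\bar J_h|\le C\,|\log h|^{-1+\varepsilon},\\
c\,|\log h|^{-1-\varepsilon}&\le \sup_{\|u^d\|\le1}\|\bar q-\bar q_h\|\le C\,|\log h|^{-1/2+\varepsilon}.
\end{aligned}
$$
Here $u^d$ is the desired state, $\bar J$ and $\bar q$ are the optimal value and control, and $\bar J_h$, $\bar q_h$ are their approximations on quasi-uniform meshes. The exponents do not depend on the angles of the domain. The upper and lower exponents differ by a factor of two, and we do not close this gap.

The difficulty lies in the upper bounds. Near a vertex, the singular coefficient along an edge is a series $\sum_j a_j\kappa_j\rho^{\nu_j}$, where the $a_j$ determine the state, and $\nu_j$, $\kappa_j$ come from the eigenpairs of a spherical polygon. Such series also appear in the stability analysis of an inverse problem in [20]. To recover the $a_j$ stably we need lower bounds for all $|\kappa_j|$ and all gaps $\nu_{j+1}-\nu_j$.

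Hillairet and Judge [13] proved that almost every polygon in a large class has simple spectrum. We borrow their scheme of deforming analytically to a separable polygon with additional flat vertices. That scheme gives no lower bounds, because the radii of analyticity of the eigenvalue branches are not controlled. We therefore combine all branches into one superharmonic function of the complexified shape parameter. Subharmonicity is a familiar source of lower bounds for most parameters, see, e.g., [4], but this summation over a whole spectrum appears to be new.

Section 2 states the problem and its approximations. Section 3 contains the spectral estimates, and Section 4 uses them to show that almost feasible states are small outside the control region. The regularization is treated in Section 5. The finite element estimates and the lower bounds follow in Section 6.

## 2. Problem formulation

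Let $\Omega\subset\mathbb R^3$ be a bounded polyhedral domain whose boundary is locally a Lipschitz graph. Let $D\neq\emptyset$ be an open set with $C^\infty$ boundary such that $\overline D\subset\Omega$ and $U=\Omega\setminus\overline D$ is connected. We put $V=H_0^1(\Omega)$ and $Q=L^2(D)$, and extend functions on $D$ by zero. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$.

For $q\in L^2(\Omega)$ let $u=Sq\in V$ solve $-\Delta u=q$. Given $u^d$ with $\|u^d\|\le1$, we consider
$$
\operatorname*{Minimize}_{Q\times V}\ J(q,u):=\tfrac12\|u-u^d\|^2+\tfrac12\|q\|^2\quad\text{such that } u=Sq,\quad |\nabla u|\le1\text{ a.e. in }\Omega. \tag{2.1}
$$
The feasible controls form a closed convex set containing $0$. Hence there is a unique solution $(\bar q,\bar u)$, with value $\bar J$.

For $\gamma>0$ the Moreau-Yosida regularization reads
$$
\operatorname*{Minimize}_{Q\times V}\ J(q,u)+\tfrac\gamma2\|(|\nabla u|-1)^+\|^2\quad\text{such that } u=Sq. \tag{2.2}
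$$
Its solution is $(\bar q_\gamma,\bar u_\gamma)$ and its value is $\bar J_\gamma$.

Constants $c,C>0$ may depend on the geometry, on the mesh regularity and on fixed exponents. They never depend on $u^d$, $h$, $\gamma$, or on the parameters $j$ and $L$ below.

### 2.1. Discretization

Let $V_h\subset V$ consist of the continuous piecewise linear functions on a quasi-uniform family of tetrahedral meshes. We write $R_h$ for the Ritz projection and $I_h$ for nodal interpolation. As in [22], only the state is discretized:
$$
\operatorname*{Minimize}_{Q\times V_h}\ J(q,u_h)\quad\text{such that } u_h=R_hSq,\quad |\nabla u_h|\le1\text{ a.e. in }\Omega. \tag{2.3}
$$
The solution is $(\bar q_h,\bar u_h)$ and the value is $\bar J_h$. Comparison with $q=0$ shows that all three optimal values are at most $1/2$, so the optimal controls have norm at most $1$.

By [2, Proposition 3.7], applied to $\nabla Sq$, there is $\sigma\in(0,1/2)$ such that $S\colon L^2(\Omega)\to H^{3/2+\sigma}(\Omega)$ is bounded. Consequently, for $q\in L^2(\Omega)$ and $v\in V$,
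$$
\|Sq-R_hSq\|_{H^1}\le Ch^{1/2+\sigma}\|q\|,\qquad \|v-R_hv\|\le Ch^{1/2+\sigma}\|\nabla v\|. \tag{2.4}
$$

## 3. Analysis of the vertex spectrum

Let $K$ be a Lipschitz polyhedral cone, possibly a wedge, and let $G=K\cap\mathbb S^2$. Let $\Lambda_1\le\Lambda_2\le\dots$ be the Dirichlet eigenvalues of $G$, with real orthonormal eigenfunctions $\phi_j$. Define $\nu_j>0$ by $\nu_j(\nu_j+1)=\Lambda_j$. Weyl's law and the boundedness of the inverse Laplacian from $L^2(G)$ to $L^\infty(G)$ give
$$
cj\le\Lambda_j\le Cj,\qquad\|\phi_j\|_\infty\le Cj. \tag{3.1}
$$

Fix an edge of $K$, that is, a corner $P$ of $G$. Let $\omega$ be its angle and $\lambda=\pi/\omega$. With geodesic polar coordinates $(\varphi,\theta)$ at $P$ and $s=\tan(\varphi/2)$, the metric is $4(1+s^2)^{-2}(ds^2+s^2d\theta^2)$. For small $s_0$, the part of $G$ where $s<s_0$ is the sector $0<\theta<\omega$. Since $\phi_j$ is bounded, separation of variables gives
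$$
\phi_j=\sum_{k\ge1}\kappa_{jk}\,s^{k\lambda}w_k(s;\Lambda_j)\sin k\lambda\theta\qquad(s<s_0),
$$
where $w_k$ is the regular solution of
$$
w''+\frac{2k\lambda+1}{s}w'=-\frac{4\Lambda}{(1+s^2)^2}w,\qquad w(0)=1.
$$
This equation implies $|w'(s)|\le4\Lambda\int_0^s|w|$, and therefore
$$
|w_k(s;\Lambda)-1|\le\cosh(2\sqrt\Lambda\,s)-1. \tag{3.2}
$$

**Lemma 3.1.** *We have $|\kappa_{jk}|\le Cj^2$ for $k\lambda<2$, and*
$$
\Big|\phi_j-\sum_{k\lambda<2}\kappa_{jk}s^{k\lambda}\sin k\lambda\theta\Big|\le Cj^2s^2\qquad(s<s_0).
$$

*Proof.* Choose $s_j=c/\sqrt j<s_0$ such that $|w_k(s;\Lambda_j)-1|\le\frac12(s/s_j)^2$ for $s\le s_j$. Evaluating the Fourier coefficients at $s_j$ gives $|\kappa_{jk}|\le Cj\,s_j^{-k\lambda}$. For $s\le s_j/2$, summation of the series bounds the remainder by $Cj(s/s_j)^2$. For $s>s_j/2$, each of the finitely many terms on the left obeys this bound. □

We write $\kappa_j=\kappa_{j1}$ and set
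$$
\Pi_j=\prod_{i\ne j}\big|1-\Lambda_j^2/\Lambda_i^2\big|,\qquad \mu_j=|\kappa_j|\,\Pi_j.
$$

**Definition 3.1.** The edge is *Diophantine* in $K$ if for every $m>2$ there is $C$ such that $\mu_j\ge\exp(-Cj^m)$ for all $j$. The polyhedron $\Omega$ is *admissible* if it has an edge with $\omega>\pi$ that is Diophantine in the tangent cone at one of its endpoints.

For $N\ge3$ let $\mathcal A_N\subset\mathbb R^{2N}$ be the open convex set of all $\xi=(\vartheta_i,z_i)_{i=1}^N$ with $0<\vartheta_{i+1}-\vartheta_i<\pi$, where $\vartheta_{N+1}=\vartheta_1+2\pi$. Put $p_i=(\cos\vartheta_i,\sin\vartheta_i,z_i)$. The plane sectors spanned by consecutive $p_i$ form a graph over the $(x_1,x_2)$-plane. Let $K_\xi$ be the cone above it.

**Theorem 3.1.** *For almost every $\xi\in\mathcal A_N$, all edges $\mathbb R_+p_i$ are Diophantine in $K_\xi$.*

**Corollary 3.1.** *Take any Lipschitz polyhedron with a reentrant edge, and triangulate its boundary. For Lebesgue almost every sufficiently small displacement of the nodes, the displaced triangles bound an admissible polyhedron.*

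*Proof.* Choose a node on the reentrant edge. After a fixed rotation, the tangent cone at this node is $K_\xi$ for all small displacements. The parameter $\xi$ records the directions to the neighboring nodes, so it is a submersive function of the displacement. Preimages of null sets are therefore null sets. □

To prove Theorem 3.1 we fix $\alpha\in(0,1)$ and the edge $\mathbb R_+p_1$, and study the condition
$$
\sum_j j^{-2}|\log\mu_j|^\alpha<\infty. \tag{3.3}
$$
It includes $\mu_j\neq0$, and it implies $\mu_j\ge\exp(-Cj^{2/\alpha})$.

### 3.1. Analytic families of cones

Let $\xi(t)$ be a real analytic path in $\mathcal A_N$, defined near $t=0$, with cross sections $G_t$. We first transplant the eigenvalue problems to $G_0$.

Near each corner, use the map $(s,\theta)\mapsto(s,\theta\omega_t/\omega_0)$ in the polar coordinates of the original and the moved corner. Near any other boundary point, use a rotation that follows the great circle of its side analytically and is the identity for $t=0$. In the interior use the identity. Combine these $\mathbb R^3$-valued maps by a fixed partition of unity, in which only the corner map is active near each corner, and project radially to the sphere.

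The resulting map $F_t$ sends each side onto the corresponding side of $G_t$, and $F_t-\mathrm{id}$ has Lipschitz norm $O(t)$. For small $t$ it is thus a bi-Lipschitz map of $G_0$ onto $G_t$. It extends holomorphically in $t$ with values in $W^{1,\infty}$. After decreasing $s_0$, the operator
$$
M\colon L^2(G_0)\to L^2((0,s_0),s\,ds),\qquad M\phi=\frac2\omega\int_0^\omega\phi(\cdot,\theta)\sin\lambda\theta\,d\theta,
$$
commutes with the pullback. By (3.2),
$$
e^{-C\sqrt j}|\kappa_j|\le\|M\phi_j\|\le e^{C\sqrt j}|\kappa_j|. \tag{3.4}
$$

The Dirichlet form and the inner product of $G_t$ pull back to forms $\mathfrak a_t$ and $\mathfrak b_t$ on $G_0$. Their coefficients are holomorphic in $L^\infty$ on a disc $|t|<t_1$. Define $T_t$ on $L^2(G_0)$ by $\mathfrak a_t(T_tf,\psi)=\mathfrak b_t(f,\psi)$ for all $\psi\in H^1_0(G_0)$. If $A$ is the Dirichlet Laplacian of $G_0$, then
$$
T_t=A^{-1/2}B_t^{-1}A^{-1/2}b_t \tag{3.5}
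$$
with bounded holomorphic operators $B_t,b_t=I+O(t)$. Hence the singular values of $T_t$ are $O(1/j)$, and those of $T_t^2$ are $O(1/j^2)$.

Let $\Sigma(t)$ be the set of reciprocal eigenvalues of $T_t$, counted with algebraic multiplicity. Each is a quotient $\mathfrak a_t(\phi,\phi)/\mathfrak b_t(\phi,\phi)$. Put $p=2/(1-\alpha)>2$. For small $t_1$, all such quotients lie in the sector
$$
\mathcal S=\{\Lambda: |\arg\Lambda|<\pi/(3p),\ |\Lambda|>\Lambda_1(0)/2\}.
$$

The next lemma is the central step.

**Lemma 3.2.** *Let $E(t,\Lambda)$ be holomorphic on $\{|t|<t_1\}\times\mathbb C$ with values in a Banach space, and assume $\|E(t,\Lambda)\|\le Ce^{C|\Lambda|}$. If*
$$
\sum_j j^{-2}\big|\log\|E(t,\Lambda_j(t))\|\big|^\alpha \tag{3.6}
$$
*is finite for one $t\in(-t_1,t_1)$, then it is finite for almost every $t\in(-t_1,t_1)$.*

*Proof.* On $\{|t|<t_1\}\times\mathcal S$ define
$$
f=C_1\operatorname{Re}\Lambda-\log\|E\|,\qquad g=\operatorname{Re}\Lambda^{-p}.
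$$
For large $C_1$, the function $f$ is positive and plurisuperharmonic. The function $g$ is positive and pluriharmonic. For $\tau>0$ put $\Psi_\tau=\min(f^\alpha g^{1-\alpha},\tau g)$. This function is continuous, and it is an infimum of linear combinations of $f$ and $g$ with nonnegative coefficients. Hence it is plurisuperharmonic. We claim that
$$
\Phi_\tau(t)=\sum_{\Lambda\in\Sigma(t)}\Psi_\tau(t,\Lambda)
$$
is superharmonic on $|t|<t_1$.

Restrict both forms to the span of the first $n$ eigenfunctions of $A$. The resulting Galerkin eigenvalues lie in $\mathcal S$ and are the roots of a monic polynomial with holomorphic coefficients. Outside a discrete set of $t$ they can locally be labelled holomorphically. The corresponding finite sum of $\Psi_\tau$ is continuous, and superharmonic outside this discrete set. It is therefore superharmonic on the whole disc.

By (3.5) and the compactness of $A^{-1/2}$, the Galerkin operators converge to $T_t$ in norm, and their Hilbert-Schmidt norms are uniformly bounded. Thus the eigenvalues in bounded sets converge with multiplicity, and $\sum|\Lambda|^{-2}\le C$ by Schur's inequality. Since $\Psi_\tau\le\tau|\Lambda|^{-p}$ with $p>2$, the finite sums converge boundedly to $\Phi_\tau$. The same argument shows that $\Phi_\tau$ is continuous. The mean value inequality passes to the limit, which proves the claim.

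As $\tau\to\infty$, the functions $\Phi_\tau$ increase to $\Phi=\sum_{\Sigma(t)} f^\alpha g^{1-\alpha}$. An increasing limit of superharmonic functions is either identically infinite or superharmonic. In the second case it is finite outside a polar set, and polar sets meet the real axis in a null set [18].

Finally, for real $t$ and $\Lambda=\Lambda_j(t)$ we have $g^{1-\alpha}=\Lambda_j^{-2}$, and $f$ differs from $|\log\|E\||$ by at most $Cj$. Since $\sum j^{\alpha-2}<\infty$, the value $\Phi(t)$ is finite exactly when (3.6) is. □

For a trace class operator $B$ with singular values $\mathsf s_i(B)$, the Fredholm minor $\det(I-B)(I-B)^{-1}$ is an entire function of $B$. It satisfies [11, Chapter V, Theorem 5.1]
$$
\|\det(I-B)(I-B)^{-1}\|\le\prod_i(1+\mathsf s_i(B)). \tag{3.7}
$$
We apply this to $B=\Lambda^2T_t^2$ and multiply by $I+\Lambda T_t$. It follows that
$$
\mathcal R(t,\Lambda)=\det(I-\Lambda^2T_t^2)(I-\Lambda T_t)^{-1}
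$$
is holomorphic and bounded by $Ce^{C|\Lambda|}$. For real $t$, the operator $T_t$ is self-adjoint with respect to $\mathfrak b_t$. Identifying eigenfunctions with their pullbacks, we obtain
$$
\mathcal R(t,\Lambda_j)=\pm2\,\Pi_j\,\mathfrak b_t(\cdot,\phi_j)\,\phi_j, \tag{3.8}
$$
where both sides vanish at a multiple eigenvalue.

By (3.4), condition (3.3) for $G_t$ is equivalent to the finiteness of (3.6) for $E=M\mathcal R$. Hence (3.3) holds either nowhere or almost everywhere on $(-t_1,t_1)$. This applies around every point of a path, and connectedness gives the following.

**Lemma 3.3.** *If (3.3) holds at one point of a real analytic path in $\mathcal A_N$, then it holds for almost every value of the path parameter.*

### 3.2. A reference cone

**Lemma 3.4.** *Condition (3.3) holds for some $\xi^*\in\mathcal A_N$.*

*Proof.* Let $\theta$ be the azimuth about the $x_3$-axis, let $\omega=\pi/\sqrt2$, and consider the cones
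$$
\{0<\theta<\omega,\ x_3>-tx_2\}.
$$
The distinguished edge is the positive $x_3$-axis, so $\lambda=\sqrt2$. The cones are convex and pointed. After a fixed rotation and the insertion of $N-3$ flat edges in the third face, they form an analytic path in $\mathcal A_N$. Condition (3.3) fails at $t=0$, where most $\kappa_j$ vanish. We show that it holds for almost every small $t$.

*Step 1: the spectrum at $t=0$.* Up to normalization the eigenfunctions are
$$
\sin^{k\lambda}\!\varphi\;C_l^{(k\lambda+1/2)}(\cos\varphi)\,\sin k\lambda\theta,\qquad k\ge1,\ l\ge1\text{ odd},
$$
with Gegenbauer polynomials $C_l^{(\cdot)}$ and $\nu=k\sqrt2+l$. For distinct pairs $(k,l)$ and $(k',l')$,
$$
|\Lambda-\Lambda'|=|\nu-\nu'|(\nu+\nu'+1)\ge|2(k-k')^2-(l-l')^2|\ge1.
$$
At most $Cj$ factors of $\Pi_j$ have $\Lambda_i\le2\Lambda_j$, and each of these is at least $1/(2\Lambda_j)$. The other factors are at least $\exp(-2\Lambda_j^2/\Lambda_i^2)$. Therefore
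$$
\text{every subproduct of }\Pi_j\text{ is at least }e^{-Cj\log 2j}. \tag{3.9}
$$
If $\phi_j$ has $k=1$, then $\phi_j=\kappa_js^\lambda w_1\sin\lambda\theta$ on all of $G_0$. Normalization and (3.2) give $|\kappa_j|\ge e^{-C\sqrt j}$.

*Step 2: the modes with $k\ge2$.* Here $\kappa_j(0)=0$. We claim that along the analytic branch of the simple eigenvalue $\Lambda_j$,
$$
|\kappa_j'(0)|\ge e^{-C\sqrt j}. \tag{3.10}
$$
Let $y_t$ solve the same radial equation as $s^\lambda w_1(s;\Lambda_j(t))$, with $y_t(1)=0$ and $y_t'(1)=1$. Put $Z_t=\chi(s)y_t(s)\sin\lambda\theta$, where $\chi$ is smooth, vanishes near $0$, and equals $1$ for $s\ge s_0/2$. Integration by parts and the constancy of $s$ times the Wronskian give
$$
\mathcal N(t):=\int_{G_t}\nabla\phi_j\cdot\nabla Z_t-\Lambda_j\phi_jZ_t=-\frac\omega2\,\kappa_j(t)\,w_1(1;\Lambda_j(t)).
$$
On the other hand $Z_0\in H_0^1(G_0)$, so $\mathcal N(t)=(\mathfrak a_t-\Lambda_j\mathfrak b_t)(\phi_j,Z_t\circ F_t-Z_0)$. With $\dot Z=\partial_t(Z_t\circ F_t)|_{t=0}$, Green's formula yields
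$$
\mathcal N'(0)=\int_{\partial G_0}\dot Z\,\partial_n\phi_j.
$$
The function $\dot Z$ vanishes on the two meridians. The third side is $s=1+t\sin\theta+O(t^2)$, so $\dot Z=\sin\theta\sin\lambda\theta$ there.

On that side $\partial_n\phi_j=\varrho\sin k\lambda\theta$ with $|\varrho|\ge e^{-C\sqrt j}$. Indeed, the Gegenbauer polynomial is bounded on $[-1,1]$ by $\binom{l+2k\lambda}{l}\le e^{C\nu}$. For $l=2i+1$, its derivative at $0$ has modulus $2(k\lambda+\frac12)_{i+1}/i!\ge1$. Finally,
$$
\int_0^\omega\sin\theta\sin\lambda\theta\sin k\lambda\theta\,d\theta
=-\frac{1+(-1)^k\cos\omega}{2}\Big(\frac1{2(k-1)^2-1}-\frac1{2(k+1)^2-1}\Big),
$$
which has modulus at least $ck^{-3}$. Hence $|\mathcal N'(0)|\ge e^{-C\sqrt j}$, and (3.10) follows from (3.2).

*Step 3: dividing out the zero.* Let $P_1$ be the orthogonal projection onto the modes with $k=1$ at $t=0$, so that $M=MP_1$. Define
$$
W(\Lambda)=\det(I-\Lambda^2T_0^2P_1),\qquad Y(\Lambda)=W(\Lambda)\,M(I-\Lambda T_0P_1)^{-1}.
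$$
Both are entire of exponential type, compare (3.7), and $Y(\Lambda)(I-\Lambda T_0)=W(\Lambda)M$. Put
$$
E_1=M\mathcal R,\qquad E_2=\Lambda\,Y(\Lambda)\,\frac{T_t-T_0}{t}\,\mathcal R.
$$
After decreasing $t_1$, the pair $E=(E_1,E_2)$ is holomorphic and satisfies the growth bound of Lemma 3.2. An eigenfunction $\phi=\Lambda T_t\phi$ satisfies $\Lambda(T_t-T_0)\phi=(I-\Lambda T_0)\phi$. Hence, for real $t\neq0$,
$$
E_2(t,\Lambda_j(t))=t^{-1}W(\Lambda_j(t))\,E_1(t,\Lambda_j(t)). \tag{3.11}
$$
For $k\ge2$ we let $t\to0$ in (3.11) and use (3.4) and (3.8)–(3.10). This gives $\|E_2(0,\Lambda_j)\|\ge e^{-Cj\log2j}$. For $k=1$, Step 1 gives the same bound for $E_1$. Thus (3.6) is finite at $t=0$, and so it is finite for almost every small $t$.

For fixed $t\ne0$, identity (3.11) shows that $\log\|E\|$ and $\log\|E_1\|$ differ by $O(j)$ at $\Lambda_j(t)$. Hence (3.3) holds for almost every small $t$. □

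*Proof of Theorem 3.1.* The construction of $F_t$ works equally with several parameters. It shows that $\Lambda_j$ is continuous in $\xi$, and that $|\kappa_j|$ is continuous where $\Lambda_j$ is simple. So (3.3) defines a Borel set.

By Lemmas 3.3 and 3.4, this set has full measure on the intersection of $\mathcal A_N$ with each line through $\xi^*$. Integration in polar coordinates shows that it has full measure in $\mathcal A_N$. It remains to take a sequence $\alpha\to1$ and to renumber the edges cyclically. □

**Remark 3.1.** The case $N=3$ shows that almost every affine image of the Fichera cube is admissible. The right L-shaped prism is not admissible, since its separated modes with $k\ge2$ have $\kappa_j=0$. Our proof does not exhibit an individual admissible polyhedron.

## 4. Analysis of the feasibility error

Let $\mathcal H$ be the space of harmonic functions in $H^1(U)$ that vanish on $\partial\Omega$. Let $x_0$ be a point on a closed edge of $\Omega$. Choose $R_0$ such that $U$ coincides with a cone $x_0+K$ in $B_{4R_0}(x_0)$, and put $\rho=|x-x_0|/R_0$. Separation of variables gives, for $u\in\mathcal H$,
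$$
u=\sum_ja_j\rho^{\nu_j}\phi_j,\qquad|a_j|\le C2^{-\nu_j}\|u\|_{L^2(U)}. \tag{4.1}
$$
Let $\nu_*$ be the smallest exponent occurring in this sum. Near any edge of $K$, Lemma 3.1 yields for $\rho\le1$ and $s<s_0$
$$
\Big|u-\sum_{k\lambda<2}c_k(\rho)s^{k\lambda}\sin k\lambda\theta\Big|\le C\rho^{\nu_*}s^2\|u\|_{L^2(U)},\qquad c_k(\rho)=\sum_ja_j\kappa_{jk}\rho^{\nu_j}. \tag{4.2}
$$
We measure the violation of the constraint by a large parameter $L$, and consider states with
$$
u=Sq,\qquad q\in Q,\quad\|q\|\le1,\qquad\|(|\nabla u|-1)^+\|\le e^{-L}. \tag{4.3}
$$

**Theorem 4.1.** *Let $\Omega$ be admissible, let $x_0$ be the vertex from Definition 3.1, and let $0<\beta<1/4$. Then (4.3) implies*
$$
\|u\|_{L^2(\Omega\cap B_{R_0}(x_0))}\le C\exp(-L^\beta).
$$

*Proof.* We use (4.2) at the Diophantine edge, where $\lambda<1$. Since $u$ vanishes at $\theta=0$, its first Fourier coefficient satisfies
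$$
|c_1(\rho)|s^\lambda\le Cs^2+Cs\rho\int_0^\omega|\nabla u|\,d\theta.
$$
We square this and integrate against $s\,ds\,d\rho$ over $\delta<s<2\delta$ and $0<\rho<1$. By (4.3),
$$
\delta^{2\lambda+2}\|c_1\|^2_{L^2(0,1)}\le C\delta^6+C\delta^2(\delta^2+e^{-2L}).
$$
The choice $\delta=e^{-L}$ gives
$$
\|c_1\|_{L^2(0,1)}\le Ce^{-(1-\lambda)L}. \tag{4.4}
$$

We now recover the coefficients, in the spirit of the moment method [9]. Since $\sum1/\nu_j=\infty$, the series has to be truncated first. Let $n$ be a large integer and substitute $\rho=e^{-n}x$. By (3.1), (4.1) and (4.4),
$$
\Big\|\sum_{i\le n^3}a_i\kappa_ie^{-n\nu_i}x^{\nu_i}\Big\|_{L^2(0,1)}\le C\big(e^{n/2-(1-\lambda)L}+e^{-cn^{5/2}}\big). \tag{4.5}
$$
Let $j\le n$. By Müntz's formula [3, Section 4.2], the distance in $L^2(0,1)$ from $x^{\nu_j}$ to the span of the other powers in (4.5) is
$$
\frac1{\sqrt{2\nu_j+1}}\prod_{i\le n^3,\ i\ne j}\frac{|\nu_j-\nu_i|}{\nu_j+\nu_i+1}.
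$$
Fix a large constant $C_1$. For $i\le C_1n$ the factor equals
$$
\frac{|\Lambda_j-\Lambda_i|}{(\nu_j+\nu_i+1)^2}\ge cn^{-2}\,|1-\Lambda_j^2/\Lambda_i^2|.
$$
For $i>C_1n$ it is at least $\exp(-C\sqrt{n/i})$, while the corresponding factor of $\Pi_j$ is at most $1$. The distance is therefore at least $\Pi_je^{-Cn^2}$.

Choose $2<m<m'<\min(5/2,1/(2\beta))$. Since $|\kappa_j|\Pi_j\ge e^{-Cn^m}$, we obtain
$$
|a_j|\le e^{Cn^m}\big(e^{-(1-\lambda)L}+e^{-cn^{5/2}}\big)\qquad(j\le n).
$$
For $n=\lfloor L^{1/m'}\rfloor$ the right hand side is at most $Ce^{-n}$. Using (4.1) for $j>n$, we find $\sum_ja_j^2\le Ce^{-c\sqrt n}$. As $1/(2m')>\beta$, the assertion follows. □

Letting $L\to\infty$, after scaling if $\|q\|>1$, shows that every feasible state vanishes near $x_0$. By analyticity it vanishes in $U$. States belong to $H^2_{\rm loc}(\Omega)$, so on an admissible polyhedron the feasible states of (2.1) are exactly
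$$
\{u\in H_0^2(D): |\nabla u|\le1\}. \tag{4.6}
$$
We need a quantitative form of this on all of $U$. From now on $d$ denotes the distance to $\partial D$.

**Corollary 4.1.** *Let $\Omega$ be admissible, $0<\beta<1/4$, and let $q_0$ be feasible for (2.1). Then (4.3) implies*
$$
\|u\|_{L^2(U)}\le CL^{-2\beta}\|q-q_0\|+CL^{-3}.
$$

*Proof.* Choose $\beta<\beta'<1/4$, and put $\eta=\exp(-L^{\beta'})$ and $\delta=L^{-\beta}$. Fix $R$ so small that $\{d\le2R\}$ is a tubular neighborhood of $\partial D$ in $\Omega$.

For a harmonic function, $\log\|u\|_{L^2(B_r)}$ is convex in $\log r$. Starting from Theorem 4.1 with exponent $\beta'$, we apply this three spheres inequality along finitely many fixed chains of balls in $U$, as in [1]. This gives $|u|\le C\eta^c$ on $U\cap\{R/2\le d\le3R/2\}$. By the maximum principle the bound holds on $U\cap\{d\ge R/2\}$.

Next we use the radii $R/2$, $R-\delta/2$ and $R$ about the points of $U$ with $d=R$. Together with the mean value property this yields
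$$
|u|\le C\delta^{-3/2}\eta^{c\delta}\le CL^{-3}\qquad\text{on }U\cap\{d\ge\delta\}.
$$
In the remaining layer we apply, along the normals, the elementary inequality
$$
\|y\|_{L^2(0,\delta)}\le C\delta^2\|y''\|_{L^2(0,2\delta)}+C\|y\|_{L^2(\delta,2\delta)}.
$$
By (4.6) we have $u=S(q-q_0)$ in $U$. Interior regularity bounds the $H^2$ norm of this function near $\partial D$ by $C\|q-q_0\|$. □

## 5. Regularization

Throughout this section $\Omega$ is admissible. We first show that the constraint is inactive near $\partial D$. The proof adapts the use of second differences in fourth order variational inequalities, see [10].

**Lemma 5.1.** *There is $d_1>0$, independent of $u^d$, such that*
$$
\|\bar u\|_{H^3(D)}+\|\bar u\|_{H^4(D\cap\{d<2d_1\})}\le C,\qquad |\nabla\bar u|\le\tfrac12\ \text{ on }D\cap\{d<2d_1\}.
$$

*Proof.* The state $\bar u$ minimizes $\mathcal I(u)=\frac12\|\Delta u\|^2+\frac12\|u-u^d\|^2$ over the set (4.6), and $\|\bar u\|_{H^2}\le C$. Let $X\in C_c^\infty(\Omega)^3$ be tangent to $\partial D$. Denote its flow by $\Theta_t$, and put $u_t=\bar u\circ\Theta_t\in H_0^2(D)$.

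After a change of variables, $\|\Delta u_t\|^2$ and $\|u_t\|^2$ are seen to be smooth in $t$, with bounded second derivatives. Moreover $\|u_t+u_{-t}-2\bar u\|\le Ct^2$. Hence
$$
\mathcal I(u_t)+\mathcal I(u_{-t})\le2\mathcal I(\bar u)+Ct^2.
$$
Let $v=(u_t+u_{-t})/2$ and $g_\pm=\nabla\bar u\circ\Theta_{\pm t}$. Since $|g_\pm|\le1$ and $D\Theta_{\pm t}=I\pm tDX+O(t^2)$,
$$
|\nabla v|\le1-\tfrac18|g_+-g_-|^2+C|t|\,|g_+-g_-|+Ct^2\le1+Ct^2.
$$
So $v/(1+Ct^2)$ is feasible, and $\mathcal I(\bar u)\le\mathcal I(v)+Ct^2$. The parallelogram identity now gives $\|\Delta(u_t-u_{-t})\|\le C|t|$. Thus $\|X\cdot\nabla\bar u\|_{H^2(D)}\le C$.

This proves the $H^3$ bound in the interior of $D$. In a collar $\partial D\times(0,d_0)$ it bounds $\nabla\bar u$ in
$$
L^2(0,d_0;H^2(\partial D))\cap H^1(0,d_0;H^1(\partial D))\subset H^{3/4}(0,d_0;H^{5/4}(\partial D)).
$$
The last space embeds into $C^{1/4}([0,d_0];L^\infty(\partial D))$. As $\nabla\bar u=0$ on $\partial D$, we get $|\nabla\bar u|\le Cd^{1/4}$.

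Hence $|\nabla\bar u|\le1/2$ on a fixed collar, and $\Delta^2\bar u=u^d-\bar u$ there. Boundary regularity for the clamped plate [15] gives the $H^4$ bound on a smaller collar. □

We fix $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ on $D\cap\{d\ge d_1\}$.

**Lemma 5.2.** *For $0<\beta<1/4$, condition (4.3) implies*
$$
J(q,u)\ge\bar J+\tfrac14\|q-\bar q\|^2-CL^{-4\beta}.
$$

*Proof.* With $\ell(w)=(\bar u-u^d,w)-(\bar q,\Delta w)$ we have
$$
J(q,u)\ge\bar J+\ell(u-\bar u)+\tfrac12\|q-\bar q\|^2. \tag{5.1}
$$
We split $u-\bar u$ by means of $\chi$.

Let $\zeta_\delta$ be a standard mollifier and put $\hat u=\zeta_\delta*u/(1+C\delta^{-3/2}e^{-L})$ on $D$. By (4.3), $|\nabla\hat u|\le1$. By Lemma 5.1, the state $\bar u+t\chi(\hat u-\bar u)$ is feasible for small $t>0$, so $\ell(\chi(\hat u-\bar u))\ge0$. Since $\|\bar q\|_{H^1(D)}\le C$, it follows that
$$
\ell(\chi(u-\bar u))\ge-C\|u-\hat u\|_{H^1(D)}\ge-C(\delta+\delta^{-3/2}e^{-L}).
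$$
We take $\delta=e^{-2L/5}$.

Now let $w=(1-\chi)(u-\bar u)$. By Lemma 5.1 there is $\tilde q\in H^2(\Omega)$, with compact support and $\|\tilde q\|_{H^2}\le C$, that equals $\bar q$ on $D\cap\{d<d_1\}$. The function $\Delta w$ vanishes outside this collar. Therefore
$$
\ell(w)=(\bar u-u^d-\Delta\tilde q,w).
$$
The first factor vanishes on the collar. The second vanishes on the rest of $D$ and equals $u$ in $U$. Thus $|\ell(w)|\le C\|u\|_{L^2(U)}$.

We insert both bounds into (5.1), and conclude by Corollary 4.1 with $q_0=\bar q$ and Young's inequality. □

**Theorem 5.1.** *Let $\Omega$ be admissible and $\varepsilon>0$. For all sufficiently large $\gamma$ and all $\|u^d\|\le1$,*
$$
0\le\bar J-\bar J_\gamma\le C(\log\gamma)^{-1+\varepsilon},\qquad\|\bar q-\bar q_\gamma\|\le C(\log\gamma)^{-1/2+\varepsilon}.
$$

*Proof.* We have $J(\bar q_\gamma,\bar u_\gamma)\le\bar J_\gamma\le\bar J\le1/2$. In particular, $\bar u_\gamma$ satisfies (4.3) with $L=\frac12\log\gamma$. Apply Lemma 5.2 with $\beta$ close to $1/4$. □

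## 6. Analysis of the full discretization

We need a pointwise gradient estimate that does not use convexity. Any positive order suffices, and the dyadic technique of [19] provides one.

**Lemma 6.1.** *For $v\in W^{2,\infty}(\Omega)\cap V$ we have $\|\nabla(v-R_hv)\|_\infty\le Ch^\sigma\|v\|_{W^{2,\infty}}$.*

*Proof.* Let $\|v\|_{W^{2,\infty}}=1$ and $x\in\Omega$. Choose $\delta_x$ supported in an element containing $x$, with $|\delta_x|\le Ch^{-3}$ and $(\delta_x,v_h)=v_h(x)$ for all $v_h\in V_h$. Put $g=S\delta_x$ and $e=g-R_hg$. Then
$$
|(I_hv-R_hv)(x)|=|(I_hv-v,\delta_x)-(\nabla(I_hv-v),\nabla e)|\le Ch^2+Ch\|\nabla e\|_{L^1}. \tag{6.1}
$$
We have $\|\nabla e\|\le\|\nabla g\|\le C\|\delta_x\|_{L^{6/5}}\le Ch^{-1/2}$. Hence $\|e\|\le Ch^\sigma$ by (2.4), and a ball of radius $Ch$ about $x$ contributes at most $Ch$ to $\|\nabla e\|_{L^1}$.

Cover the rest of $\Omega$ by dyadic shells $A_r$ about $x$ of radius $r\ge Ch$, and let $A_r'$ be slightly larger shells. The local energy estimate [8, Theorem 3.4], which is valid up to the boundary, states that
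$$
\|\nabla e\|_{L^2(A_r)}\le C\inf_{v_h\in V_h}\big(\|g-v_h\|_{H^1(A'_r)}+r^{-1}\|g-v_h\|_{L^2(A_r')}\big)+Cr^{-1}\|e\|.
$$
Near $A_r'$ the function $g$ is harmonic, and $|g|\le C/r$ by comparison with the fundamental solution. If $\psi$ is a cutoff at scale $r$ equal to $1$ on $A'_r$, Caccioppoli's inequality gives $\|\Delta(\psi g)\|\le Cr^{-3/2}$. The choice $v_h=I_h(\psi g)$ then bounds the infimum by $Ch^{1/2+\sigma}r^{-3/2}$.

Multiplying by $r^{3/2}$ and summing over the shells yields
$$
\|\nabla e\|_{L^1}\le Ch^{1/2+\sigma}|\log h|+Ch^\sigma\le Ch^\sigma.
$$
The assertion follows from (6.1) and an inverse estimate. □

**Theorem 6.1.** *Let $\Omega$ be admissible and $\varepsilon>0$. For all sufficiently small $h$ and all $\|u^d\|\le1$,*
$$
|\bar J-\bar J_h|\le C|\log h|^{-1+\varepsilon},\qquad\|\bar q-\bar q_h\|+\|\bar u-\bar u_h\|_{H^1}\le C|\log h|^{-1/2+\varepsilon}.
$$

*Proof.* For small $\delta$ put $v=(1-\chi)\bar u+\zeta_\delta*(\chi\bar u)\in H_0^2(D)$. Lemma 5.1 and the embeddings $H^3\subset C^{1,1/2}$ and $H^4\subset C^2$ give
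$$
\|v-\bar u\|_{H^2}\le C\delta,\qquad\|\nabla v\|_\infty\le1+C\delta^{1/2},\qquad\|v\|_{W^{2,\infty}(\Omega)}\le C\delta^{-1/2}.
$$
For $\delta=h^\sigma$, Lemma 6.1 shows that the control $-\Delta v/(1+Ch^{\sigma/2})$ is feasible for (2.3). Hence
$$
\bar J_h\le\bar J+Ch^{\sigma/2}.
$$
Conversely, by (2.4) and $|\nabla\bar u_h|\le1$, the state $S\bar q_h$ satisfies (4.3) with $L=\frac12|\log h|$. This is the observation of [22, Lemma 5.3]. Lemma 5.2 gives
$$
\bar J_h\ge J(\bar q_h,S\bar q_h)-Ch^{1/2}\ge\bar J+\tfrac14\|\bar q-\bar q_h\|^2-C|\log h|^{-4\beta}.
$$
These two inequalities prove the estimates for the value and the control. The estimate for the state follows from (2.4). □

### 6.1. Lower bounds

By (4.6), the continuous problem imposes infinitely many hidden equations. The next lemma shows that, up to accuracy $e^{-2L}$, only $O(L\log L)$ of them are visible. It holds on every Lipschitz polyhedron. Let $U'=U\cap\{d>R\}$, with $R$ as in the proof of Corollary 4.1.

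**Lemma 6.2.** *For large $L$ there is a subspace $\mathcal H_L\subset\mathcal H$ of codimension at most $CL\log L$ with the following property. Every $v\in\mathcal H_L$ with $\|v\|_{L^2(U)}=1$ splits as $v=v^{\rm r}+v^{\rm s}$, where $v^{\rm s}\in V$ vanishes outside $U'$ and*
$$
\|v^{\rm r}\|_{W^{2,\infty}(U')}\le C,\qquad\|\nabla v^{\rm s}\|\le Ce^{-2L}.
$$

*Proof.* Let $r(x)$ be the distance to the union of the closed edges. Cover this compact set by finitely many balls $\{\rho<1/2\}$ as in Section 4. In each ball we impose two kinds of linear conditions.

First, we require $a_j=0$ whenever $\nu_j<2$. Then $|v|\le C\rho^2$, and the remainder in (4.2) is at most $C\rho^2s^2$.

Second, at each edge of the cone, the finitely many functions $\tau\mapsto c_k(e^{-\tau})$ in (4.2) extend holomorphically to $\operatorname{Re}\tau>0$ and are bounded there by $C$. We require them to vanish to order $\lceil3L\rceil$ at the points $\tau=2^i$, $0\le i\le\lceil\log_2L\rceil$. By the Schwarz lemma they are at most $C2^{-3L}\le Ce^{-2L}$ on $|\tau-2^i|\le2^{i-1}$. These discs cover $[1/2,L]$, and for $\tau>L$ we already have $|v|\le C\rho^2\le Ce^{-2L}$.

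Altogether we have imposed at most $CL\log L$ conditions, and they ensure
$$
|v|\le C(r^2+\delta^2)\quad\text{in }U',\qquad\delta=e^{-L}.
$$
Interior estimates and odd reflection across the faces give $|D^kv|\le Cr^{2-k}$ for $k\le2$ on $U'\cap\{r\ge\delta\}$.

Let $\psi$ be a cutoff that equals $1$ for $r\le\delta$, vanishes for $r\ge2\delta$, and satisfies $|D^k\psi|\le C\delta^{-k}$. Then $v^{\rm r}=(1-\psi)v$ has the required bound. For $v^{\rm s}=\psi v$, harmonicity gives $\|\nabla v^{\rm s}\|=\|v\nabla\psi\|\le C\delta^2$. □

**Theorem 6.2.** *Let $\Omega$ be admissible and $\varepsilon>0$. For every sufficiently small $h$ there is $u^d$ with $\|u^d\|=1$ such that, with $L=|\log h|$,*
$$
\bar J-\bar J_h\ge c\,(L\log L)^{-2},\qquad\|\bar q-\bar q_h\|\ge c\,L^{-1-\varepsilon}.
$$
*The same holds for $\bar J_\gamma$ and $\bar q_\gamma$ with $L=\log\gamma$, for every sufficiently large $\gamma$.*

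*Proof.* Choose an integer $n\le CL\log L$, with $n\ge L$, that exceeds the codimension of $\mathcal H_L$. Then there is $v\in\mathcal H_L$ with $\|v\|_{L^2(U)}=1$ whose trace $g$ on $\partial D$ lies in the span of the first $n$ Laplace-Beltrami eigenfunctions of $\partial D$.

The trace theorem for harmonic $L^2$ functions [15] gives $\|g\|_{H^{-1/2}}\le C$. By Weyl's law, $\|g\|_{H^{k-1/2}}\le Cn^{k/2}$. By elliptic regularity and a Sobolev extension operator, we can continue $v$ into $D$ such that
$$
\|v\|_{H^k(\Omega\setminus\overline{U'})}\le Cn^{k/2},\qquad k=2,3,4.
$$
Then $v=Sq$ with $q=-\Delta v\in Q$. With $v^{\rm r}=v-v^{\rm s}$ on $\Omega$, Sobolev's embedding and Lemma 6.2 give
$$
\|q\|\le Cn,\qquad\|\nabla v^{\rm r}\|_\infty\le Cn^{3/2},\qquad\|v^{\rm r}\|_{W^{2,\infty}}\le Cn^2,\qquad\|\nabla v^{\rm s}\|\le Ch^2.
$$
We apply Lemma 6.1 to $v^{\rm r}$ and an inverse estimate to $R_hv^{\rm s}$. This yields $\|\nabla R_hv\|_\infty\le Cn^{3/2}$. Hence $tq$ is feasible for (2.3) whenever $|t|\le t_0:=cn^{-3/2}$.

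Let $u^d=v$ in $U$ and $u^d=0$ in $D$. By (4.6) we have $\bar q=0$ and $\bar J=1/2$. By (2.4), $(u^d,R_hv)\ge1/2$. For $0<t\le t_0$ it follows that
$$
\bar J-\bar J_h\ge t\,(u^d,R_hv)-Ct^2n^2\ge t/2-Ct^2n^2. \tag{6.2}
$$
The choice $t=cn^{-2}$ proves the first bound.

For the second bound we test the variational inequality of (2.3) with $t_0q$:
$$
\begin{aligned}
0&\le(\bar u_h-u^d,t_0R_hv-\bar u_h)+(\bar q_h,t_0q-\bar q_h)\\
&\le-t_0/2+(u^d,\bar u_h)+Ct_0n\|\bar q_h\|.
\end{aligned}
$$
Corollary 4.1 with $q_0=0$, together with (2.4), gives $(u^d,\bar u_h)\le CL^{-2\beta}\|\bar q_h\|+CL^{-3}$. Since $L^{-3}=o(t_0)$, we obtain for $\beta$ close to $1/4$
$$
\|\bar q_h\|\ge c\min\big(n^{-1},L^{2\beta}n^{-3/2}\big)\ge cL^{-1-\varepsilon}.
$$

For (2.2) we use the same construction without $R_h$. For $|t|\le t_0$, the penalty term at $tq$ is at most $\gamma\|\nabla v^{\rm s}\|^2\le C\gamma^{-3}$. As the penalty is convex and nonnegative, both (6.2) and the variational inequality hold up to this additive term, which is negligible. □

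**Remark 6.1.** The slow convergence also occurs for fixed data. For any $u^d$ supported in $U$ with $\|u^d\|\le1$, the first inequality in (6.2), with either sign of $t$, gives $\bar J-\bar J_h\ge cn^{-2}(u^d,R_hv)^2$. The functionals $(\log L)\,(\cdot,R_hv)$ on $L^2(U)$ have unbounded norms as $h\to0$. By the uniform boundedness principle there is a single $u^d$ for which $\bar J-\bar J_h$ is not $O(|\log h|^{-2-\varepsilon})$ for any $\varepsilon>0$.

**Remark 6.2.** Theorem 4.1 is false for $\beta>1/2$, since the proof of Theorem 5.1 would then contradict Theorem 6.2. In particular, it cannot be improved to a Hölder estimate. If Theorem 3.1 held with every $m>1$ in Definition 3.1, one would expect the upper and lower exponents to meet. Whether it does remains open.
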